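# Worst-case guarantees for maintaining a two-state system and any number of deteriorating sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that fails silently at a geometric time is monitored by $n$ sensors, each of which loses information with age. Costly inspections restore the system and are the only occasions on which sensors can be replaced. The natural dynamic program has size exponential in $n$. We prove two guarantees that do not depend on $n$.

The first concerns conditionally independent sensors and long-run average cost. A polynomial-time algorithm finds a policy with periodic, randomly staggered replacements and a constant inspection threshold whose expected cost is at most $100(g^*+\rho c_d)$. Here $g^*$ is the optimal cost, $\rho$ is the failure probability, and $c_d$ is the cost of one period out of control. This is a constant-factor approximation whenever $c_d$ is at most a constant times the cost of an inspection and repair. In general, with ages encoded in binary, approximating $g^*$ within any constant factor is NP-hard.

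The second guarantee is that fixing all sensor replacements in advance at most doubles the optimal cost, whether discounted or average. The factor 2 is sharp even for one sensor.

**Keywords:** Maintenance optimization; Sensor deterioration; Approximation algorithm; Rényi divergence; Adaptivity gap

## 1 Introduction

Condition-based maintenance relies on instruments that need maintenance themselves. The benefit of replacing a sensor is indirect: it shortens the time for which a later failure goes unnoticed, or it prevents false alarms. That benefit depends on the condition of all the other sensors. The price of a replacement also varies, because it depends on whether an engineer is already on site.

Van Oosterom, Maillart, and Kharoufeh [16] model this trade-off for one sensor and prove that an age-dependent threshold policy is optimal. They measure the value of coordinating system and sensor maintenance in two numerical examples. Their first proposal for further research is the case of several sensors. For that case they anticipate a curse of dimensionality and expect coordination to remain important. Two questions follow. Can a provably good policy be found without enumerating the vectors of sensor ages? How much can coordination be worth?

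### 1.1 Problem Description and Contributions

We study the model of [16] with $n$ heterogeneous sensors and an absorbing out-of-control state.

Theorem 1 answers the first question for conditionally independent sensors and average cost. It suffices to give each sensor a period and a phase, and otherwise to inspect when the posterior probability of failure exceeds one fixed number. Such a policy can be computed in polynomial time at expected cost at most $100(g^*+\rho c_d)$. The benchmark is the best fully adaptive policy. We need no bound on likelihood ratios, no parametric law of deterioration, and no asymptotic regime. The constant is large and has not been optimized, but it is the same for every instance.

The term $\rho c_d$ is the cost of noticing each failure one period later. Theorem 2 shows that some allowance of this kind is necessary: with binary-encoded ages, no polynomial-time algorithm approximates $g^*$ within a constant factor on all instances unless P = NP.

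Theorem 3 answers the second question exactly in the worst case. Adapting sensor replacements to the observations saves at most a factor of 2, and savings arbitrarily close to this occur. The upper bound holds under both cost criteria and even for dependent sensors.

Theorem 4 shows that two other natural simplifications have unbounded average-cost ratios. One is to replace sensors as a group. The other is heuristic H1 of [16], which was much the better of the two heuristics in the examples there. The other heuristic, H2, inherits the guarantee of Theorem 1.

### 1.2 Related Literature

The closest work is [16]. Genda and Jin [8] extend its threshold analysis to a multi-state system with one sensor. Madadi et al. [11] optimize sensor selection and maintenance jointly, with experiments on up to ten sensors whose noise depends on the system state. We know of no earlier worst-case guarantee for maintaining a system together with its deteriorating sensors. Sensor selection is known to be hard to approximate for Kalman filtering [17] and for factored Markov decision processes [2]. Our hardness result uses only two hidden states and conditionally independent readings.

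The inspection rule we use is Shiryaev's [14]. Its analysis for general observation processes, by Lai [10] and by Tartakovsky and Veeravalli [15], is asymptotic. Our lower bound follows their idea of turning a detection rule into a test on a window. To obtain uniform constants, we use a Rényi divergence whose order depends on the false alarm level. This idea is due to Pensia, Jog, and Loh [12], who use it for testing with identically distributed samples. In our problem, the information supply is itself controlled and has to be scheduled. The use of power-of-two periods comes from inventory theory [13].

Simulating an adaptive policy on an independent copy is a standard way to bound adaptivity gaps [9, 4]. Theorem 3 combines it with resampling from a law conditioned on survival, as in Fleming–Viot systems [6]. The resulting count of extra inspections resembles that of minimal repair [1].

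Section 2 formulates the model. Section 3 gives the algorithm and the hardness result, and Section 4 treats coordination. Section 5 concludes. The proofs are in the Appendix.

## 2 Model Formulation

The system is either in control (state 1) or out of control (state 2). It starts in control, with $n$ new sensors. Each period $t=0,1,\dots$ proceeds as follows.

1. An inspection may be performed at cost $c_s>0$. It reveals the state, and a system found in state 2 is repaired to state 1 at cost $c_r\ge0$. At an inspection, any set of sensors may be replaced, with sensor $j$ costing $\kappa_j>0$.
2. A cost $c_dU_t$ is incurred, where $c_d>0$ and $U_t$ indicates that the system is now in state 2.
3. A system in state 1 *fails*, that is, moves to state 2, with probability $\rho\in(0,1)$. A system in state 2 stays there.
4. Each sensor $j$ emits a reading from a finite set. Its law is the row of the matrix $Q_j(a_j(t))=[q^j_{ik}(a_j(t))]$ that belongs to the new state $i$.

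The age $a_j(t)$ equals 1 if $t=0$ or sensor $j$ is replaced in period $t$. Otherwise it equals $a_j(t-1)+1$. Given the state and the ages, the readings of a period are independent of the past. Unless stated otherwise, we make two assumptions.

**(A1)** Sensors deteriorate in the Blackwell order [3]: $Q_j(a+1)=Q_j(a)X_j(a)$ for some stochastic matrix $X_j(a)$.

**(A2)** Given the state and the ages, different sensors give independent readings.

For computational statements, all data are rational. Each $Q_j(\cdot)$ is piecewise constant with finitely many pieces, and the breakpoints are written in binary. An explicit list of matrices is a special case.

A policy $\delta$ may use the whole observed history and a random seed drawn at the outset. If $C_t$ is the cost in period $t$, let

$$g(\delta)=\limsup_{H\to\infty}\frac1H\sum_{t<H}\mathbb E\,C_t,\qquad V_\beta(\delta)=\sum_{t\ge0}\beta^t\,\mathbb E\,C_t,\quad \beta\in[0,1).$$

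The infima over all policies are $g^*$ and $V_\beta^*$.

**Definition 1.** A *calendar policy* fixes in advance the periods in which each sensor is replaced. Its other inspections may depend on the readings.

**Definition 2.** A *periodic threshold policy* replaces each sensor $j$ either never or in the periods $t\equiv\varphi_j \pmod{T_j}$. In all other periods, it inspects if and only if the posterior odds of state 2 exceed a constant $b\in(0,\infty]$. The phases $\varphi_j$ may be drawn at random before operation starts.

## 3 Structural Results

This section concerns average cost. Its main result is the following.

**Theorem 1.** *Under (A1) and (A2), a polynomial-time algorithm computes a number $G$ and a periodic threshold policy $\delta$, with independent random phases, such that*

$$G-\rho c_d\le g^*\le g(\delta)\le100\,G .$$

*In particular, $g(\delta)\le100(g^*+\rho c_d)$. Moreover,*

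$$g(\delta)\le100\Big(1+\frac{c_d}{c_s+c_r}\Big)g^* .$$

### 3.1 When No Maintenance Is Needed

**Proposition 1.** *If $c_d\le\rho(c_s+c_r)$, then never inspecting is optimal and $g^*=c_d$. Otherwise, $\rho(c_s+c_r)\le g^*\le c_d$.*

In the first case, Theorem 1 holds with $G=c_d$ and $b=\infty$. We assume the second case in Sections 3.2 and 3.3.

### 3.2 Information Required by a Low-Cost Policy

Let $D$ be a positive integer, to be read as a target for the detection delay. Define

$$G=D\rho c_d,\qquad K=\frac{c_s}{GD}. \tag{1}$$

A policy of cost $G$ can afford one inspection every $KD$ periods. When $K>2401$, put $\gamma=2/\ln K$, so that $0<\gamma<0.26$. Define the information of sensor $j$ at age $a$, and the total information in period $t$, by

$$I_j(a)=-\ln\sum_k q^j_{1k}(a)^{\gamma}\,q^j_{2k}(a)^{1-\gamma}\in[0,\infty],\qquad J_t=\sum_jI_j(a_j(t)).$$

By Hölder's inequality, the sum inside the logarithm cannot decrease when both rows are multiplied by the same stochastic matrix. We call this the *data processing inequality*. With (A1), it shows that $I_j$ is nonincreasing.

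**Lemma 1.** *Suppose that $G\ge\rho c_s$ and $K>2401$. Every policy $\delta$ with $g(\delta)\le G$ satisfies*

$$\limsup_{H\to\infty}\frac1H\sum_{t<H}\mathbb E\,e^{-4DJ_t}\le0.56 .$$

Thus every low-cost policy must buy a certain amount of one additive quantity.

### 3.3 Construction of the Policy

Buying the same amount on average is not enough, because occasional long stretches without information can be very expensive. We therefore keep one sensor, the *anchor*, above some information level $y$ at all times. The other sensors are credited with at most $y$ each. This truncation loses little, since no low-cost policy can often have a sensor above that level. It also ensures that random phases spread the information evenly enough.

The following procedure either accepts or rejects $D$.

1. Compute $G$ and $K$ from (1). Reject if $G<\rho(c_s+c_r)$.

2. If $K\le2401$, accept and return the policy that never replaces a sensor and has $b=49\rho D$.

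3. Put $\eta=1/(1000nD)$. Compute rational, nonnegative, nonincreasing functions $f_j$, constant on the pieces of $Q_j$, such that
$$\min\{1,I_j(a)\}-\eta\le f_j(a)\le\min\{1,I_j(a)\}.$$

4. Put
$$\Delta=\Big\lceil\frac{c_s}{10G}\Big\rceil,\qquad m_j^0=\Big\lceil\frac{\kappa_j}{10G\Delta}\Big\rceil,\qquad y=\max_jf_j(m_j^0\Delta).$$
The anchor $j^*$ is a sensor that attains the maximum. For integers $k,m\ge1$, define
$$h_j(k)=\min\{y,f_j(k\Delta)\},\qquad \mu_j(m)=\frac1m\sum_{k=1}^mh_j(k).$$

5. Let $\bar m$ be the least element of $\{1,2,4,\dots\}$ that is at least $\sum_j\kappa_j/G$. Choose $m_j\in\{1,2,4,\dots,\bar m\}$ to maximize $\sum_j\mu_j(m_j)$ subject to
$$\sum_j\Big\lceil\frac{n\kappa_j}{m_j\Delta G}\Big\rceil\le4n. \tag{2}$$
Then reset $m_{j^*}$ to $m^0_{j^*}$, and let $\mu=\sum_j\mu_j(m_j)$.

6. Reject if $\mu<1/(10D)$. Otherwise accept, and return the policy with $T_j=m_j\Delta$, threshold $b=K\rho D$, and independent phases $\varphi_j$ uniform on $\{0,\Delta,\dots,(m_j-1)\Delta\}$.

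The choice $m_j=\bar m$ for all $j$ satisfies (2). Step 5 is a multiple-choice knapsack problem with integer capacity $4n$, so dynamic programming solves it in polynomial time.

**Lemma 2.** *If $G>g^*$, the procedure accepts $D$.*

**Lemma 3.** *If the procedure accepts $D$, the returned policy has average cost at most $100G$.*

Theorem 1 follows by bisection on $D$.

### 3.4 Hardness without the Additive Term

When $g^*$ is far below $\rho c_d$, nearly every failure must be recognized from a single vector of readings. A shortfall of information can then no longer be made up by waiting.

**Theorem 2.** *For every constant $C$, approximating $g^*$ within a factor $C$ is NP-hard. This holds under (A1) and (A2), even if each observation matrix changes at most once, at an age given in binary.*

## 4 Worst-Case Value of Coordination

### 4.1 Calendar Policies

**Theorem 3.**

*(a) Under either cost criterion, the infimum of the cost over calendar policies is at most twice the optimal cost. This requires neither (A1) nor (A2): the joint law of the readings may be any function of the state and the age vector.*

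*(b) Under either criterion, no constant smaller than 2 is valid for all instances, even with one sensor satisfying (A1).*

The proof also identifies the source of the loss. Any adaptive policy can be imitated by a random calendar with the same expected sensor expenditure, no more expected time out of control, and at most twice as many inspections in expectation.

### 4.2 Other Heuristics

For one sensor, the H2 class of [16] consists of the periodic threshold policies with phase zero. In our construction a single sensor is its own anchor, and the proof of Lemma 3 then holds for every phase. The best H2 policy therefore satisfies the cost bounds of Theorem 1.

An *H1 policy* inspects exactly when the posterior exceeds a constant, and replaces the sensor only at those inspections. A *group policy* always replaces the sensors of a fixed set together, at times that may be adaptive, and never replaces the others. The following instances satisfy (A1) and (A2). Both have $c_d=c_s=\kappa_j=1$ and $c_r=0$, so Theorem 1 gives a constant factor on them.

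**Example 1.** Let $n=1$ and $\rho=k^{-3}$ for a large integer $k$. Readings are binary. Up to age $k^3$, the sensor reads 1 with probability $k^{-2}$ in state 1 and with probability 1 in state 2. After that age it always reads 1.

**Example 2.** Let $\rho=1/n$ and $s_n=\sum_{i\le n}1/i$. There are $n$ identical binary sensors, which always read 0 in state 1. In state 2, a sensor of age $a\le n^2$ reads 1 with probability $1-\exp(-1/(s_n\lceil a/n\rceil))$. An older sensor always reads 0.

**Theorem 4.** *In Example 1, every H1 policy has average cost $\Omega(k)\,g^*$. In Example 2, every group policy has average cost $\Omega(\sqrt{\log n})\,g^*$.*

A shared setup cost usually favors grouping. Example 2 shows that, for sensors, the benefit of keeping replacements apart can outweigh this by an unbounded factor.

## 5 Conclusions

In this model, timing sensor replacements by the system's alarms is worth at most a factor of 2, however many sensors there are. For conditionally independent sensors, a knapsack computation determines $g^*+\rho c_d$ up to a universal factor, and a staggered periodic policy attains that bound.

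We have not determined the best constant in Theorem 1 or proved a version of it for a fixed discount factor. The proofs also use two features of the model: the system has a single absorbing failure state, and a sensor's quality is determined by its age. Multi-state systems and random sensor deterioration need further ideas.

## Appendix

For a fixed policy and a bounded process $X_t$, write $\langle X\rangle=\lim H^{-1}\sum_{t<H}\mathbb E X_t$. The limit is taken along a sequence of horizons on which the countably many averages under discussion all converge. Every sequence of horizons has such a subsequence. These averages obey Jensen's inequality.

Let $u=\langle U\rangle$, let $v$ be the rate of inspections, and let $\lambda_j\le v$ be the rate of replacements of sensor $j$. The probability of a repair in period $t\ge1$ is

$$\rho+(1-\rho)\,\mathbb EU_{t-1}-\mathbb EU_t. \tag{3}$$

Repairs therefore occur at rate $\rho(1-u)\le v$, and

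$$g(\delta)\ge c_du+c_r\rho(1-u)+c_sv+\sum_j\kappa_j\lambda_j. \tag{4}$$

**Proof of Proposition 1.** By (4), every policy costs at least $c_du+\rho(c_s+c_r)(1-u)\ge\min\{c_d,\rho(c_s+c_r)\}$. Never inspecting costs $c_d$. ∎

**Proof of Lemma 1.** From (1), (4), and $G\ge\rho c_s$, we have

$$u\le\rho D\le1/K,\qquad Dv\le1/K. \tag{5}$$

Condition on the seed, states, and observations up to the action in period $t$, and suppose that $U_t=0$. Until the next inspection, the ages grow deterministically. Let $P_i$ be the law of the next $4D$ vectors of readings at those ages when the state is $i$ throughout. Let $A$ be the set of reading sequences on which the policy inspects in one of the periods $t+1,\dots,t+4D$. Put $\alpha_t=P_1(A)$ and $\varepsilon_t=P_2(A^c)$. When $U_t=1$, put $\alpha_t=\varepsilon_t=0$.

By (A2), $P_1$ and $P_2$ are product measures. Since each $I_j$ is nonincreasing,

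$$\sum_xP_1(x)^\gamma P_2(x)^{1-\gamma}\ge e^{-4DJ_t}.$$

Data processing, applied to the indicator of $A$, bounds the left side by $\alpha_t^\gamma+\varepsilon_t^{1-\gamma}$. Hence, whatever the value of $U_t$,

$$e^{-4DJ_t}\le U_t+\alpha_t^\gamma+\varepsilon_t^{1-\gamma}. \tag{6}$$

With probability $\rho\,\mathbb E\varepsilon_t$, the system fails in period $t$ and is not inspected in the next $4D$ periods. Different failures of this kind account for disjoint sets of $4D$ out-of-control periods. Thus $4D\rho\langle\varepsilon\rangle\le u$, and (5) gives $\langle\varepsilon\rangle\le1/4$.

The probability of an inspection in periods $t+1,\dots,t+4D$ is at least $(1-\rho)^{4D}\,\mathbb E\alpha_t$. Thus $(1-4\rho D)\langle\alpha\rangle\le4Dv$, and (5) gives $\langle\alpha\rangle\le4.01/K$.

Average (6) and apply Jensen's inequality. Since $K^\gamma=e^2$ and $\gamma<0.26$,

$$\langle e^{-4DJ}\rangle\le\frac1{2401}+e^{-2}(4.01)^{0.26}+4^{-0.74}<0.001+0.195+0.359<0.56 .$$

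This holds along every admissible subsequence, which proves the lemma. ∎

**Proof of Lemma 2.** By Proposition 1, Step 1 does not reject, so we may assume that $K>2401$. The reset in Step 5 makes the anchor's term equal to $y$, its largest possible value. Therefore $\mu$ is at least the knapsack optimum, and also at least $y$. If $y\ge1/2$, the procedure accepts. Assume that $y<1/2$, and fix a policy with $g(\delta)\le G$.

*Truncation loses little.* Call period $t$ *good* if $a_j(t)\ge m_j^0\Delta$ for every $j$. An inspection gives rise to at most $\Delta-1$ periods in which some age is below $\Delta$. A replacement of sensor $j$ gives rise to at most $(m_j^0-1)\Delta$ periods with $\Delta\le a_j(t)<m_j^0\Delta$. By Step 4 and (4), the fraction of periods that are not good is at most

$$v(\Delta-1)+\sum_j\lambda_j(m_j^0-1)\Delta\le\frac{c_sv+\sum_j\kappa_j\lambda_j}{10G}\le0.1 .$$

Put $k_j(t)=\lfloor a_j(t)/\Delta\rfloor$ and $Y_t=\sum_jh_j(k_j(t))$, with the convention $h_j(0)=0$. In a good period, $f_j(k_j(t)\Delta)\le y<1/2$. Neither the cap at 1 nor the cap at $y$ is then active, so

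$$I_j(a_j(t))\le I_j(k_j(t)\Delta)\le h_j(k_j(t))+\eta .$$

Thus $J_t\le Y_t+n\eta$ in good periods. Jensen's inequality and Lemma 1 give

$$e^{-4D\langle Y\rangle}\le\langle e^{-4DY}\rangle\le0.1+0.56\,e^{0.004}<e^{-0.4}.$$

Hence $\langle Y\rangle\ge1/(10D)$.

*Periodic replacement buys at least as much.* Since $c_s/G=KD>2401$, we have $\Delta\le c_s/G$. It follows that $\lambda_j\Delta\le v\Delta\le1$. Let $m_j$ be the largest element of $\{1,2,4,\dots,\bar m\}$ with $m_j\lambda_j\Delta\le1$. Either $m_j=\bar m$ or $1/(m_j\Delta)<2\lambda_j$. Therefore

$$\sum_j\frac{\kappa_j}{m_j\Delta}\le2\sum_j\kappa_j\lambda_j+\sum_j\frac{\kappa_j}{\bar m}\le3G,$$

and these $m_j$ satisfy (2).

Because $h_j$ is nonincreasing on the positive integers, every $k\ge0$ satisfies

$$h_j(k)\le h_j(m_j)+\sum_{i=1}^{m_j}\big(h_j(i)-h_j(m_j)\big)\mathbf 1\{k=i\}.$$

The event $k_j(t)=i$ has frequency at most $\lambda_j\Delta\le1/m_j$. Averaging gives $\langle h_j(k_j)\rangle\le\mu_j(m_j)$. The knapsack optimum is therefore at least $\langle Y\rangle\ge1/(10D)$, and the procedure accepts. ∎

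The proof of Lemma 3 uses the following bound, which is where the anchor enters.

**Proposition 2.** *Let $y>0$, and let $Z$ be $y$ plus a finite sum of independent random variables with values in $[0,y]$. If $\mathbb EZ=\mu$, then*

$$\sum_{m\ge1}\min\{1,e^2\,\mathbb Ee^{-mZ}\}\le\frac{5.5}{\mu}.$$

*Proof.* Let $s\ge0$ and $X\in[0,y]$. Convexity and the inequality $1-e^{-x}\ge x/(1+x)$ give

$$\mathbb Ee^{-sX}\le1-\frac{\mathbb EX}{y}(1-e^{-sy})\le\exp\Big(-\frac{s\,\mathbb EX}{1+sy}\Big).$$

With $x=sy$ and $z=s\mu$, independence yields

$$-\ln\mathbb Ee^{-sZ}\ge x+\frac{z-x}{1+x}=(1+x)+\frac{1+z}{1+x}-2\ge2\sqrt{1+z}-2 .$$

The resulting bound on the summand is nonincreasing in $m$. The sum is therefore at most

$$\frac1\mu\int_0^\infty\min\{1,e^{4-2\sqrt{1+z}}\}\,dz=\frac{3+2.5}{\mu}.\qquad∎$$

**Proof of Lemma 3.** Inspections that find state 2 occur at rate at most $\rho$. Together with their repairs, they cost at most $\rho(c_s+c_r)\le G$ per period. At an inspection triggered by the threshold, the conditional probability of state 1 is at most $1/b$ times that of state 2. False alarms therefore cost at most $\rho c_s/b$ per period.

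*Acceptance in Step 2.* After each action, the posterior probability of state 2 is at most $b$. The total cost is at most

$$c_db+\rho c_s/b+G=49G+KG/49+G\le99G.$$

*Acceptance in Step 6.* Scheduled inspections fall on multiples of $\Delta$ and cost at most $c_s/\Delta\le10G$. The anchor costs at most $10G$, and by (2) the other sensors cost at most $4G$. False alarms cost at most $\rho c_s/b=G$. All costs other than out-of-control operation thus total at most $26G$.

To bound the operating cost, first fix the phases, which determine every $J_s$. Suppose that the system fails in period $t$, and let $N$ be the number of out-of-control periods that follow before repair. Let $\ell_s$ be the likelihood ratio, state 2 against state 1, of the readings in period $s$. We may generate independent state-2 readings for all $s\ge t$ and use them until the next inspection.

Odds $o$ after the action in period $s$ become $\ell_s(o+\rho)/(1-\rho)\ge\ell_s(o+\rho)$ at the start of period $s+1$. Fix $r\ge D$, and put $\Lambda_i=\ell_{t+i}\cdots\ell_{t+r-1}$ for $0\le i<D$. On the event $N\ge r$, the odds at the start of period $t+r$ are at least $\rho\sum_i\Lambda_i$ and at most $b=K\rho D$. By convexity of $x^{-\gamma}$,

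$$\mathbf 1\{N\ge r\}\le K^\gamma\Big(\frac1D\sum_{i<D}\Lambda_i\Big)^{-\gamma}\le\frac{e^2}D\sum_{i<D}\Lambda_i^{-\gamma}.$$

In state 2 we have $\mathbb E\ell_s^{-\gamma}=e^{-J_s}$, with the convention $\infty^{-\gamma}=0$. Writing $m=r-D+1$ and using convexity again,

$$\mathbb P(N\ge r\mid\text{phases, failure in period }t)\le e^2\exp\Big(-\sum_{s=t+D-1}^{t+r-1}J_s\Big)\le\frac{e^2}m\sum_{s=t+D-1}^{t+r-1}e^{-mJ_s}. \tag{7}$$

Now let the phases be random. For each period $s$, the variables

$$R_j=1+\big((\lfloor s/\Delta\rfloor-\varphi_j/\Delta)\bmod m_j\big)$$

are independent and uniform on $\{1,\dots,m_j\}$, and $a_j(s)\le R_j\Delta$. Hence $J_s\ge Z=\sum_jh_j(R_j)$. The law of $Z$ does not depend on $s$. Its mean is $\mu$, its anchor term equals $y$, and its other terms lie in $[0,y]$. Also $y>0$, because $\mu>0$.

For every choice of phases, a failure in period $t$ has probability at most $\rho$. Average (7) over the phases and apply Proposition 2. The expected number of out-of-control periods caused by a failure in period $t$, counted as zero if there is none, is at most

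$$\rho\,(D-1+5.5/\mu)\le56\rho D.$$

The operating cost is thus at most $56G$, and the total cost is at most $82G$. ∎

**Proof of Theorem 1.** The first case of Proposition 1 was settled in Section 3.1. In the second case, regard $D=0$ as rejected. The value $D=\lfloor1/\rho\rfloor+1$ has $G>c_d\ge g^*$, so it is accepted by Lemma 2.

Bisect while keeping a rejected lower endpoint and an accepted upper endpoint. After $O(1+\log(1/\rho))$ steps, this finds an accepted $D$ such that $D-1$ is rejected. No monotonicity of acceptance is needed. Lemma 2 gives $G-\rho c_d\le g^*$, and Lemma 3 gives $g(\delta)\le100G$. The last bound in the theorem follows from $g^*\ge\rho(c_s+c_r)$.

Step 3 evaluates elementary functions to polynomially many bits, once per piece, and takes running minima to ensure monotonicity. Each $\mu_j(m)$ is computed by summing over pieces. Step 5 has $1+\log_2\bar m$ choices per sensor. The running time is therefore polynomial. ∎

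**Proof of Theorem 2.** The minimum size of a set cover is NP-hard to approximate within any constant factor [5, 7]. Let $S_1,\dots,S_n$ cover $\{1,\dots,m\}$, and let $k^*$ be the minimum size of a subcover. Define

$$w_i=i+nm\,i^2,\quad W=nw_m+1,\quad \epsilon=\frac1{2n\,m^{n+1}},\quad\theta=\epsilon^{(n+1)W},\quad L=\frac{2n}\theta .$$

These numbers have polynomial bit length.

We use the standard property of such quadratic encodings: $\sum_{j=1}^nw_{i_j}=nw_{i_0}$ holds only if all $i_j$ equal $i_0$. Indeed, $|\sum_j(i_j-i_0)|<nm$, so the equation forces both $\sum_j(i_j-i_0)=0$ and $\sum_j(i_j^2-i_0^2)=0$. Together these give $\sum_j(i_j-i_0)^2=0$.

*The instance.* Use sensors $0,\dots,n$, with $c_s=\kappa_j=1$, $c_r=0$, $\rho=1/L$, and $c_d=L$. Put $z_{0i}=-nw_i$, and $z_{ji}=w_i$ for $j\ge1$. Sensor $j$ emits the ambiguous symbol $i\in\{1,\dots,m\}$ with probability $\epsilon^{W+z_{ji}}$ in state 1 and $\epsilon^{W-z_{ji}}$ in state 2. With the remaining probability, it announces the true state.

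There is one exception. A sensor $j\ge1$ of age at most $L$ is called *young*, and it announces the true state in place of every symbol in $S_j$. An old sensor is a garbling of a young one, so (A1) holds.

A possible vector $(i_0,\dots,i_n)$ of ambiguous symbols has probabilities $\theta\epsilon^{z}$ and $\theta\epsilon^{-z}$ in the two states, where $z=\sum_jz_{ji_j}$. A vector with $z=0$ is possible exactly when the sets of the young sensors do not form a cover.

*Upper bound.* Replace the sensors of a minimum cover every $L$ periods, at cost $(k^*+1)/L$ per period. Also inspect when state 2 is announced, or when all symbols are ambiguous and $z>0$. In either state, the probability of a wrong decision in one period is at most $m^{n+1}\theta\epsilon=1/L$. False and true alarms each cost at most $1/L$ per period. Operation costs at most $\rho c_d\sum_{r\ge1}L^{-r}\le2/L$. Hence $g^*\le(k^*+5)/L$.

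*Lower bound.* Under any policy, let $x$ be the fraction of periods in which the young sensors do not form a cover. In such a period, a vector with $z=0$ occurs with probability at least $\theta$. It leaves a posterior of at least $\rho$. The conditional expected inspection and operating cost of the next period is then at least $\min\{c_s,\rho c_d\}=1$.

In every other period, at least $k^*$ sensors are young, and each replacement supplies at most $L$ young periods. Thus

$$g^*\ge\min_{0\le x\le1}\{\theta x+(1-x)k^*/L\}=k^*/L.$$

We conclude that $k^*\le Lg^*\le6k^*$, which proves the theorem. ∎

**Proof of Theorem 3.** *(a)* Fix a policy $\delta$. We may assume that it does not inspect in period 0. Before operation starts, simulate an independent run of $\delta$, including its seed. Adopt the inspections and sensor replacements of this run as a calendar. The real sensors then have the same ages as the simulated ones.

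Consider a cycle of the simulation that starts in period $s$, either at $s=0$ or at an inspection. Condition throughout on the simulated history up to that point, including the seed. The time $\tau\le\infty$ until the next inspection is given by a stopping rule applied to the readings of the cycle. Let $\nu_r$ be the law of the first $r$ states and readings, given $\tau>r$. Let $\hat\tau$ be the value of $\tau$ in the simulation.

During this cycle, the real controller maintains a *virtual path* of states and readings, which is in one of two modes.

- In *linked* mode, it is extended by the real states and readings.
- In *detached* mode, it stays in state 2 and is extended by freshly simulated readings.

The path starts empty and linked. Suppose that the stopping rule fires on the virtual readings at a time $r<\hat\tau$. The controller then inspects the real system, replaces no sensor, and substitutes a fresh sample from $\nu_r$ for the virtual path. The new path is linked if it ends in state 1 and detached otherwise. The controller never needs to observe the state in linked mode, because the stopping rule uses only readings.

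In both modes, the virtual path is extended by the correct transition and observation law. Moreover, the real system is in state 2 only if the virtual path is.

Given $\hat\tau>r$, the virtual path after step $r$ has law $\nu_r$. This follows by induction. Extending a path of law $\nu_{r-1}$ by one step, independently of the simulated cycle, gives the law conditioned on $\tau\ge r$. The rule fires with probability $\mathbb P(\tau=r\mid\tau\ge r)$. Both the surviving paths and the resampled paths have law $\nu_r$.

It follows that

$$\mathbb P(\hat\tau>r,\text{ extra inspection in period }s+r)=\mathbb P(\tau>r)\,\mathbb P(\tau=r\mid\tau\ge r)\le\mathbb P(\tau=r),$$

$$\mathbb P(\hat\tau>r,\ U^{\rm real}_{s+r}=1)\le\mathbb P(\tau>r)\,\nu_r(\text{last state is }2)=\mathbb P(\hat\tau>r,\ U^{\rm sim}_{s+r}=1).$$

Take expectations and sum over the cycles with $s+r=t$. In every period, the new policy has at most twice the inspection probability of $\delta$, no larger $\mathbb EU_t$, and the same expected sensor cost.

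By (3), the discounted operating and repair costs of any policy equal a constant plus

$$\big(c_d-(1-\beta(1-\rho))c_r\big)\sum_t\beta^t\,\mathbb EU_t .$$

Over $H$ undiscounted periods, they equal $\rho c_rH+(c_d-\rho c_r)\sum_{t<H}\mathbb EU_t+O(1)$. If the relevant coefficient is nonpositive, never inspecting is optimal, because it maximizes every $\mathbb EU_t$. That is a calendar policy. Otherwise these costs do not increase, and the new policy costs at most twice as much as $\delta$.

It remains to fix the calendar. For discounted cost, choose a realization of the simulation whose conditional cost is at most the mean. For average cost, do this for the first $H$ periods, and restart every $H$ periods by inspecting and replacing all sensors. The restarts add $O(1/H)$ per period. Let $H\to\infty$ and take the infimum over $\delta$.

*(b)* Let $n=1$, $c_s=1$, $c_r=0$, $\kappa_1=\rho$, and $c_d=1/\rho$. The binary sensor always reads 1 in state 2. In state 1, it reads 1 with probability 0 at ages up to $L$, and with probability $1/L$ at higher ages. This satisfies (A1).

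After a reading of 1, the posterior is at least $\rho$. The next period then costs at least 1 in expectation, whatever is done. Under a calendar policy, an interval of length $T$ that ends with the next replacement therefore costs at least

$$1+\frac{(T-1-L)^+}{L}\ge\frac T{L+1}.$$

An unfinished interval falls short of this bound by at most 1. Periods $1,\dots,H$ thus cost at least $H/(L+1)-1$.

Now consider the policy that inspects and replaces the sensor after every reading of 1. It never operates out of control. Its cycles cost $1+\rho$, and their mean length tends to $2L$ as $\rho\to0$. The limiting ratio of average costs is at least $2L/(L+1)$, which tends to 2.

The finite-horizon lower bound is uniform over calendars. Multiplying discounted costs by $1-\beta$ and letting $\beta\to1$ first therefore gives the same ratio under discounting. ∎

**Proof of Theorem 4.** *Example 1.* Replace the sensor every $k^3$ periods, and inspect after two consecutive readings of 1 since the last inspection. False alarms have rate at most $k^{-4}$, and each failure causes at most one period out of control. Hence $g^*\le5k^{-3}$.

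Consider an H1 policy with probability threshold $\bar\pi$. Starting from posterior 0, a reading of 1 from a working sensor gives the posterior

$$\pi_1=\frac1{1+(1-\rho)k}\in\Big[\frac1{k+1},\frac1k\Big].$$

We bound the cost of a cycle between inspections, uniformly over the sensor's initial age.

If $\bar\pi<\pi_1$, every reading of 1 from a working sensor triggers an inspection. Once the sensor is worn out, the posterior exceeds $1/k$ within $2k^2$ periods. A cycle thus has mean length at most $3k^2$ and costs at least 1.

If $\pi_1\le\bar\pi<1$, let $m$ be the least integer with $1-(1-\rho)^m>\bar\pi$. Then $m\ge\pi_1/\rho\ge k^2/2$, and a cycle lasts at most $k^3+m$ periods. Consider the event that the sensor's remaining working life contains no failure, contains no two consecutive 1s, and does not end with a 1. For large $k$, its probability is at least

$$(1-\rho)^{k^3}(1-k^{-1}-k^{-2})\ge1/4 .$$

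On this event, the cycle ends with $m$ periods whose posteriors are $1-(1-\rho)^i$ for $0\le i<m$. By concavity, these are at least $i\pi_1/m$. The expected cost of the cycle is therefore at least $(m-1)\pi_1/8$.

In both cases, the cost per period is $\Omega(k^{-2})$. If $\bar\pi=1$, it is 1. This proves the first claim.

*Example 2.* Replace one sensor every $n$ periods in rotation, and inspect after any reading of 1. In state 2, all readings are 0 with probability at most $\exp(-\sum_{i\le n}1/(is_n))=e^{-1}$. Each failure thus causes less than one period out of control in expectation, and there are no false alarms. Hence $g^*\le4/n$.

Let $D=\lfloor\sqrt{s_n}/8\rfloor$, and suppose that a group policy costs at most $G=D/n$. For large $n$, we have $D\ge1$ and $K=n/D^2>2401$, so Lemma 1 applies. Sensors outside the group eventually carry no information, and the lemma rules out an empty group.

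A group of size $p$ is replaced at rate at most $G/p$. Its common age therefore exceeds $p/(4G)$ in at least three quarters of the periods. Since $I_j(a)\le n/(s_na)$, these periods eventually satisfy $J_t\le4D/s_n$. Lemma 1 now gives

$$0.56\ge\tfrac34e^{-16D^2/s_n}\ge\tfrac34e^{-1/4}>0.58,$$

a contradiction. Every group policy therefore costs more than $D/n\ge Dg^*/4$, and $D=\Omega(\sqrt{\log n})$. ∎
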